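Claude

*Autonomous unpublished manuscript*

*LETTER*

# A Short Greedy Proof for Learning with Dissimilarity Functions

**Wang, Sugiyama, Yang, Hatano, and Feng (2009) proved that when a dissimilarity function is $(\epsilon,\gamma,B)$-good, the classifiers defined by $16B^2\gamma^{-2}\ln(1/\delta)$ random pairs of examples have, with probability at least $1-\delta$, a convex combination whose error at margin $\gamma/2B$ is at most $\epsilon+\delta$. We give a self-contained proof that rests on one rule: scan the pairs and keep those that lower a potential. It uses no importance weights and no concentration inequality beyond a single application of Markov's. It also proves more: $16B\gamma^{-2}\ln(1/\delta)$ pairs suffice, the margin is $\gamma/2$, and the classifier is an unweighted vote of the pairs kept.**

## 1 Introduction

Images, strings, and graphs are often easier to compare than to describe by features. A dissimilarity function turns one positive and one negative example into a crude classifier, which predicts the label of the nearer of the two. A basic question is when a vote of such classifiers, built from random examples, is accurate.

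Balcan and Blum (2006) began the corresponding theory for similarity functions. For dissimilarities, the question was taken up by Wang, Yang, and Feng (2007) and by Wang, Sugiyama, Yang, Hatano, and Feng (2009). The main result of the latter paper is its theorem 2, quoted in our abstract. It assumes that pairs drawn from some unknown distribution classify most examples better than chance, and that the density of this distribution is at most $B$ times the one actually sampled.

The known proof imitates the unknown distribution. It attaches an importance weight to each pair, applies Hoeffding's (1963) inequality at each test point, normalizes the weights, and converts the pointwise bound into an error rate. Kar and Jain (2011) give a compact version of this argument in a more general model.

In this letter, we observe that the unknown distribution need not be imitated. If unhelpful pairs are discarded, the progress made by a pair is never negative, and the mean of a nonnegative quantity drops by at most a factor $B$ when we pass from the unknown distribution to the sampled one. This observation, applied to the usual exponential potential of boosting, proves the theorem with better parameters.

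Section 2 contains the proof, its extension to the other goodness notions of Wang et al. (2009), and a comparison with earlier arguments. Section 3 concludes.

## 2 Theory

We first prove the main theorem and then adapt the proof to its variants.

**2.1 Notations.** Examples $z=(x,y)\in X\times\{-1,1\}$ follow a distribution $P$ with class-conditional densities $p(x\mid y)$. A dissimilarity is any nonnegative function $d$ on $X\times X$. All functions are measurable, $0<\gamma\le1$, and $0<\delta<1$. We put $\operatorname{sgn}(u)=1$ for $u>0$ and $\operatorname{sgn}(u)=-1$ for $u\le0$.

A *pair* $\omega=(x^+,x^-)$ defines the base classifier

$$h_\omega(x)=\operatorname{sgn}[d(x,x^-)-d(x,x^+)].$$

A *random pair* has density $p(x^+\mid1)\,p(x^-\mid-1)$, and $E$ denotes expectation over it. The sample consists of independent random pairs $\omega_1,\dots,\omega_n$. We write $h_i=h_{\omega_i}$ and, for nonempty $K\subseteq\{1,\dots,n\}$,

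$$f_K(x)=\frac1{|K|}\sum_{i\in K}h_i(x).$$

**2.2 Learning Guarantees for Good Dissimilarity Functions.**

*2.2.1 $(\epsilon,\gamma,B)$-Goodness.* The hypothesis of the main theorem is the following.

**Definition 1** (Wang et al., 2009). *The function $d$ is $(\epsilon,\gamma,B)$-good if there are conditional densities $\tilde p(x\mid y)$ and a set $M$ of examples with $P(M)\ge1-\epsilon$ such that:*

1. *$\tilde p(x\mid y)\le\sqrt B\,p(x\mid y)$ for all $x$ and $y$.*
2. *For each $(x,y)\in M$, independent draws $x'\sim\tilde p(\cdot\mid y)$ and $x''\sim\tilde p(\cdot\mid-y)$ satisfy $d(x,x')<d(x,x'')$ with probability at least $(1+\gamma)/2$.*

Let $\tilde E$ denote expectation over a pair with density $\tilde p(x^+\mid1)\,\tilde p(x^-\mid-1)$. The first condition gives

$$\tilde E\,g\le B\,E\,g\qquad\text{for every function } g(\omega)\ge0, \tag{2.1}$$

and in particular $B\ge1$. A pair classifies an example correctly whenever its member of the same class is strictly nearer, so the second condition gives

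$$\tilde E\,[y\,h_\omega(x)]\ge\gamma\qquad\text{for every }(x,y)\in M. \tag{2.2}$$

**Theorem 1.** *Let $d$ be $(\epsilon,\gamma,B)$-good and $n\ge16B\gamma^{-2}\ln(1/\delta)$. With probability at least $1-\delta$ over the sample, some nonempty $K\subseteq\{1,\dots,n\}$ satisfies*

$$P\big(y f_K(x)\le\gamma/2\big)\le\epsilon+\delta.$$

Since $B\ge1$ and $f_K$ is a convex combination of $h_1,\dots,h_n$, this contains theorem 2 of Wang et al. (2009), constants included.

**Proof.** We may assume $\epsilon+\delta<1$. Put $t=\gamma/2$, and define the potential

$$L(K)=\int_M\ \prod_{i\in K}e^{\,t(t-y h_i(x))}\,dP(x,y).$$

Start with $K=\emptyset$, so that $L(K)=P(M)\le1$. For $i=1,\dots,n$, add $i$ to $K$ if this lowers the potential.

For $s=\pm1$ we have $e^{-ts}=\cosh t-s\sinh t$. Hence, by equation 2.2, every $(x,y)\in M$ satisfies

$$\tilde E\,e^{\,t(t-y h_\omega(x))}\le e^{t^2}(\cosh t-2t\sinh t)\le\frac{1-3t^2/2}{1-t^2}\le1-\frac{t^2}2. \tag{2.3}$$

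The middle step uses $e^{-t^2}\ge1-t^2$ and the series $\cosh t-2t\sinh t=\sum_{k\ge0}(1-4k)t^{2k}/(2k)!$, whose terms after the first are negative.

Fix the pairs scanned so far. Let $L$ be the current potential and $L_\omega$ its value if the next pair $\omega$ is added. The potential will fall by $g(\omega)=\max(L-L_\omega,0)$. By equation 2.1, and then equation 2.3 under the integral,

$$B\,E\,g\ \ge\ \tilde E\,g\ \ge\ L-\tilde E\,L_\omega\ \ge\ \frac{t^2}{2}L. \tag{2.4}$$

So the final potential has mean at most $(1-t^2/2B)^n\le e^{-n\gamma^2/8B}\le\delta^2$. By Markov's inequality, it is at most $\delta$ with probability at least $1-\delta$.

In that event $K$ is nonempty, because $L(\emptyset)\ge1-\epsilon>\delta$. The integrand of $L(K)$ equals $e^{t|K|(t-yf_K(x))}$, which is at least $1$ wherever $yf_K(x)\le t$. Such examples therefore have mass at most $\delta$ inside $M$ and at most $\epsilon$ outside it. ∎

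The main theorem is now proved. The remainder of section 2.2 concerns its variants.

*2.2.2 Generalized $(\epsilon,\gamma,B)$-Goodness.* Wang et al. (2009) also allow each pair a known threshold.

**Definition 2.** *The function $d$ is generalized $(\epsilon,\gamma,B)$-good if definition 1 holds with the event $d(x,x')-d(x,x'')<v(x',x'')$ in condition 2, for some function $v$ with $v(x'',x')=-v(x',x'')$.*

The sign convention says that a pair uses the same decision boundary for both classes. It is not stated in the original, but some such convention is needed (see section 2.3.2). The base classifier is now

$$h_\omega(x)=\operatorname{sgn}[d(x,x^-)-d(x,x^+)+v(x^+,x^-)]. \tag{2.5}$$

**Theorem 2.** *With these base classifiers, theorem 1 holds for generalized $(\epsilon,\gamma,B)$-good functions.*

**Proof.** The event in definition 2 says that the bracket in equation 2.5 is positive if $y=1$ and negative if $y=-1$. Thus equations 2.1 and 2.2 still hold, and the proof of theorem 1 used nothing else about $d$. ∎

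*2.2.3 $(\epsilon,\gamma,B,\eta)$-Goodness.* The last notion lets the density bound fail on a set of mass $\eta$. We measure this mass under $\tilde p$. If it is measured under $P$, the guarantee is false (see section 2.3.2).

**Definition 3.** *For $B\ge1$, the function $d$ is $(\epsilon,\gamma,B,\eta)$-good if definition 2 holds with condition 1 required only for $x\in A_y$, where each set $A_y$ has mass at least $1-\eta$ under $\tilde p(\cdot\mid y)$.*

**Theorem 3.** *Let $d$ be $(\epsilon,\gamma,B,\eta)$-good, and put $\ell=\ln(2/\delta)$. If $\eta\le\gamma^2\delta/(64B^2\ell)$ and $n\ge16B\gamma^{-2}\ell$, then the conclusion of theorem 1 holds for the base classifiers of equation 2.5.*

**Proof.** Run the same scan. Every factor in the potential is at least $e^{-t}\ge1-t$, so $0\le g\le tL$. Under $\tilde p$, a pair falls outside $A=A_1\times A_{-1}$ with probability at most $2\eta$. Equation 2.4 therefore becomes

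$$B\,E\,g\ \ge\ \tilde E\,[g\,\mathbf 1_A]\ \ge\ \Big(\frac{t^2}2-2\eta t\Big)L\ \ge\ \frac{\gamma^2}8\Big(1-\frac1{8\ell}\Big)L.$$

The final potential has mean at most $e^{-2\ell+1/4}\le\delta^2$, and the proof ends as before. ∎

*2.2.4 Prescribed Weights.* The main theorem asserts only that good weights exist. Wang et al. (2009) also analyze two particular choices: equal weights in their theorem 1, and importance weights in the proof of their theorem 2. Both analyses can be recovered by changing the factors in the potential.

**Proposition 1.** *Let $d$ be $(\epsilon,\gamma,B)$-good and $\epsilon+\delta<1$. Each of the following holds with probability at least $1-\delta$.*

1. *If $\tilde p=p$ and $n\ge4\gamma^{-2}\ln(1/\delta)$, the average of all the $h_i$ has error at most $\epsilon+\delta$ at margin $0$.*
2. *Let $r(\omega)\in[0,1]$ be $1/B$ times the ratio of the pair densities under $\tilde p$ and $p$. If $n\ge16B\gamma^{-2}\ln(1/\delta)$, the convex combination with weights proportional to $r(\omega_i)$ is defined and has error at most $\epsilon+\delta$ at margin $\gamma/2$.*

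**Proof.** Keep every pair. For part 1, use the factor $e^{-\gamma yh_\omega(x)}$. At each point of $M$, its mean is at most $\cosh\gamma-\gamma\sinh\gamma\le1-\gamma^2/2$.

For part 2, use the factor $e^{ru}$ with $u=t(t-yh_\omega(x))$. Convexity and equation 2.3 give

$$E\,e^{ru}\le1+E\,[r(e^u-1)]=1+(\tilde E\,e^u-1)/B\le1-t^2/2B.$$

In both cases the final potential has mean at most $\delta^2$, so it is at most $\delta$ with probability at least $1-\delta$. As $\delta<P(M)$, the weights cannot then all vanish. The integrand is at least $1$ at each margin error, which gives the claims. ∎

**2.3 Discussions of the Proof.** We now compare the argument with earlier ones and explain the conventions in definitions 2 and 3.

*2.3.1 Comparison to Previous Proofs.* The proof of Wang et al. (2009), which adapts that of Balcan and Blum (2006), has four stages:

1. Introduce density ratios, and rewrite goodness as a weighted expectation.
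2. Apply Hoeffding's inequality to weighted votes with values in $[-B,B]$.
3. Divide by the random sum of the weights, and bound that sum by $nB$.
4. Average the tail bound over test points, and apply Markov's inequality.

The shortest version we know is theorem 2 of Kar and Jain (2011). It builds the first stage into the definition and omits the third, because its conclusion does not ask for a convex combination. Both stages are needed again to deduce the theorem considered here.

These proofs are already short on the page, but the quantitative work lies in the inequality they cite. Its proof needs Hoeffding's lemma for general bounded variables and a further use of Markov's inequality. In the proof of theorem 1, the first and third stages disappear. Because the votes remain $\pm1$, the two-point calculation in equation 2.3 replaces Hoeffding's lemma, and no tail bound at an individual test point is formed. The constant $B$ enters at a single place, the first inequality of equation 2.4. This is why the sample size is linear in $B$ and the margin does not depend on it.

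The ingredients have clear precedents. Exponential moments underlie Hoeffding's inequality itself, and our potential is the one used to bound the margin errors of AdaBoost by Schapire, Freund, Bartlett, and Lee (1998). Replacing samples from an unknown good distribution by greedy steps on such a potential is the oblivious rounding of Young (1995). His steps call an optimization oracle, whereas ours accept or reject one random candidate. Boosting with random candidates has been studied by Lu and Mazumder (2020), among others, and it is used in the DBoost algorithm of Wang et al. (2009).

The improved dependence on $B$ also has a precedent. For similarity functions with a fraction $\tau$ of "reasonable" landmarks, Balcan, Blum, and Srebro (2008) obtain a margin independent of $\tau$ from a sample of size linear in $1/\tau$. Rejection sampling (von Neumann, 1951) makes $1/B$ the analog of $\tau$. Our contribution is the argument through equation 2.4, which needs neither that sampling step nor a count of the useful pairs.

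*2.3.2 Necessity of the Conventions.* The next proposition concerns only theorems 3 and 4 of Wang et al. (2009). Their main theorem needs no amendment.

**Proposition 2.**

1. *Theorem 3 of Wang et al. (2009) fails if the threshold $v$ is unrestricted.*
2. *Their theorem 4 fails, even for $v=0$, if the exceptional mass $\eta$ is measured under $P$.*

**Proof.** Take equally likely classes, $\epsilon=0$, $\gamma=B=1$, and $\delta=1/4$. Both theorems then promise error at most $1/4$ with probability at least $3/4$.

For part 1, let $d\equiv0$ and $v\equiv1$. The event in definition 2 always occurs. Yet every base classifier is identically $1$, so every convex combination has error $1/2$.

For part 2, let $\eta=1/(256\ln8)$, the largest value allowed. Let each class consist of a common point and a rare point, the latter of conditional probability $\eta$. Set $d(x,x')=0$ if $x'$ is the rare point of the class of $x$, and $d(x,x')=1$ otherwise. Let $\tilde p(\cdot\mid y)$ be concentrated on the rare point of class $y$. Then condition 2 holds everywhere, and condition 1 holds at the common points, whose $P$-mass is $1-\eta$.

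The prescribed $\lceil16\ln8\rceil=34$ pairs contain a rare point with probability at most $68\eta<0.13$. When they contain none, every base classifier is identically $-1$, and the error is again $1/2$. ∎

## 3 Conclusion

We proved the large-margin guarantee for $(\epsilon,\gamma,B)$-good dissimilarity functions by scanning the sample once and discarding the pairs that do not help. Discarding makes progress nonnegative, so the density bound can be applied to it directly. The resulting proof is elementary, reduces the number of pairs by a factor $B$, and enlarges the margin by the same factor.
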